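# Comparisons Reveal Smoothness: Instance-Optimal Dueling Bandits over Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits on $[0,1]^d$ when the noise in a comparison depends on the distance between the arms, as it does when one user with continuous tastes judges both. Up to constant factors, the preference gap is the utility difference divided by a noise scale $\sigma(\|x-y\|)$. The Lipschitz dueling model of Sharma et al. (2026) has $\sigma\equiv1$. We identify a quantity $V_T(f)$ that determines the optimal regret around each reward function $f$ up to logarithmic factors, and we attain it with polylogarithmic memory.

Our main result concerns an unknown $\sigma$ that vanishes polynomially at zero. For $d\ge2$, an algorithm given only $T$ and $d$ has regret $T^{o(1)}V_T(f)$. In particular, it has regret $T^{1-\beta/d+o(1)}$ for all $\sigma(r)=r^\beta$ at once. Achieving these rates simultaneously over $\beta$-Hölder rewards is impossible even with exact function values. For $d=1$, not knowing $\sigma$ costs a polynomial factor. Finally, for Lipschitz rewards of zooming dimension $d_z$ and $\sigma(r)=r^\alpha$, the minimax regret is $\tilde\Theta(T^{1-1/p})$ with $p=\max\{2,d_z+2-2\alpha\}$.

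## 1 Introduction

Systems that are tuned with human feedback often ask which of two settings is better. One reason is that the same person judges both, so much of that person's idiosyncrasy cancels. The more similar the settings are, the more of it cancels. A continuous action space lets the learner choose how similar they are.

Sharma et al. (2026) introduced Lipschitz dueling bandits. By comparing every region with one reference arm per round, they obtained regret $\tilde O(T^{(d_z+1)/(d_z+2)})$, the rate for numerical ratings. Their algorithm needs the smoothness of the reward, a slope bound on the transfer function, and the zooming dimension. They ask for broader preference models and for algorithms that do without this knowledge.

Unknown smoothness is the serious obstacle. With ratings, optimal adaptation to it is impossible for cumulative regret (Locatelli and Carpentier, 2018; Hadiji, 2019). The learner cannot tell whether a poor region hides a narrow peak, and searching the region is expensive. In the model of Sharma et al., a duel with linear transfer can be simulated by two ratings, so the obstacle remains. However, that model leaves out the cancellation described above. This suggests the following question:

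*When similar arms are compared more accurately, what is the optimal regret, and can it be reached without knowing the smoothness?*

We determine the optimal regret and show that it can be reached without this knowledge, up to a factor $T^{o(1)}$, exactly when $d\ge2$. Two ideas are involved.

The first is a hierarchy of reference arms. Each cube keeps its own champion, and a new arm is compared at a longer range only after winning at the shorter ones. We never add estimates of opposite sign, so we need no transfer function.

The second is that the noise scale is itself a modulus of continuity for the reward, and that it can be measured. We measure the range of the reward on a segment twice, once with long duels and once with a staircase of short duels. The ratio of the two measurements is the ratio of the two noise scales. On a segment $n$ cells long, this costs about as much as examining $n^2$ cells. We find such a segment inside a near-optimal cube of $n^d$ cells, which must be examined anyway. The measurement is therefore affordable when $d\ge2$.

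We complement the algorithms with an instance-wise lower bound and three separations. Adaptation fails when $d=1$. It also fails when duels are replaced by exact reward values. Finally, algorithms with polylogarithmically many reference arms cannot improve on the worst-case rate for ratings.

## 2 Related Work

**Dueling Bandits and Correlated Preferences.** The $K$-armed dueling bandit problem is due to Yue et al. (2012), and Kumagai (2017) treats continuous convex problems. The closest dueling result is that of Sharma et al. (2026), whose rounds and carried-over reference arm we retain. Dividing a utility difference by a dissimilarity is classical in choice theory (Thurstone, 1927; He and Natenzon, 2024). For finitely many arms, Ghoshal and Saha (2022) obtain gains from correlation by using queries larger than pairs. Cherapanamjeri et al. (2025) show that pairwise data do not identify a general correlated probit model. We can recover the noise scale because it is governed by distance. Knockout tournaments are a standard tool for noisy maximization (Falahatgar et al., 2017).

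**Lipschitz and Continuum-Armed Bandits.** Zooming bounds for ratings are due to Kleinberg et al. (2019) and Bubeck et al. (2011), with refinements by Potfer and Perchet (2026). The depth-first, small-memory implementation comes from Zhu and Huang (2025). Adaptation to smoothness is possible under self-similarity of the reward, as Gur et al. (2022) show for contextual bandits. Our rewards need not be self-similar, and they may be flat except for one narrow peak.

**Multi-Point Feedback.** The gain from comparing similar arms on a tree is known for numerical feedback. Building on nested bandits (Martin et al., 2022), Eldowa et al. (2026) show that two loss values per round improve the worst-case rate for adversarial Lipschitz bandits, giving $\tilde O(\sqrt T)$ for $d\le2$. Our setting is stochastic, but the learner sees only one bit with an unknown distortion. Our bounds are instance-wise, and the noise scale and smoothness may be unknown. The form of our complexity measure and our notion of instance optimality follow the work of Dai et al. (2026) on dynamic pricing.

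## 3 Problem Setup and Regret Definition

Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ norm, and let $f:\mathcal X\to\mathbb R$ be unknown. At each time $t\le T$ the learner picks $(x_t,y_t)$ and observes a fresh Bernoulli outcome with mean $\frac12+\Delta(x_t,y_t)$, where $\Delta(x,y)=-\Delta(y,x)$.

A *scale function* is a nondecreasing $g:(0,1]\to(0,1]$ such that $g(1)=1$ and $g(r)/r$ is nonincreasing. It is continuous and subadditive, and it satisfies $g(s)\ge g(r)\min\{1,s/r\}$.

**Assumption 3.1 (Comparison noise).** There are a scale function $\sigma$ and constants $0<\lambda\le1\le\Gamma$ such that, whenever $x\ne y$ and $f(x)\ge f(y)$,
$$\lambda\,\frac{f(x)-f(y)}{\sigma(\|x-y\|)}\le\Delta(x,y)\le\Gamma\,\frac{f(x)-f(y)}{\sigma(\|x-y\|)}.$$

**Assumption 3.2 (Modulus).** There is a scale function $\omega\le\sigma$ such that $f$ has modulus $\omega$, meaning $|f(x)-f(y)|\le\omega(\|x-y\|)$. For some $\gamma\in(0,1]$, the function $\omega(r)/r^\gamma$ is nondecreasing.

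Write $\kappa=\Gamma/\lambda$ and $\theta=\omega/\sigma$. Three cases are of particular interest.

1. *Constant noise.* Taking $\sigma\equiv1$ and $\omega(r)=r$ covers the model of Sharma et al. (2026).
2. *Continuous individual tastes.* User $t$ prefers the arm with the larger value of $f+\xi_t$. The $\xi_t$ are independent centered Gaussian fields with covariance $\exp(-\|x-y\|_2^{2\alpha})$, where $0<\alpha\le1$. The standard deviation of $\xi_t(x)-\xi_t(y)$ is of order $\|x-y\|^\alpha$. Hence Assumption 3.1 holds with $\sigma(r)=r^\alpha$ for every $\alpha$-Hölder $f$. A rating from the same population is $f(x)$ plus standard Gaussian noise, whatever $\alpha$ is.
3. *No prior on smoothness.* Since $|\Delta|\le\frac12$, Assumption 3.1 already gives $|f(x)-f(y)|\le\sigma(\|x-y\|)/(2\lambda)$. Suppose that $\sigma(r)/r^\gamma$ is nondecreasing for some $\gamma>0$. After a change in the units of $f$, Assumption 3.2 then holds automatically with $\omega=\sigma$ and $\theta\equiv1$.

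### 3.1 Regret and Instance Complexity

Let $x^\star$ maximize $f$, and put $\operatorname{gap}(x)=f(x^\star)-f(x)$. The regret is
$$R(t)=\sum_{s\le t}\big(\operatorname{gap}(x_s)+\operatorname{gap}(y_s)\big).$$
For $\sigma\equiv1$, this agrees up to constants with regret measured by $\Delta(x^\star,\cdot)$. The latter is unsuitable in general. For $\sigma(r)=r$ and $f(x)=-\|x-x^\star\|$, it charges a constant for every arm other than $x^\star$.

Let $\mathcal S(\varepsilon)=\{x:\operatorname{gap}(x)\le\varepsilon\}$. Let $N_r(S)$ be the largest number of points of $S$ with pairwise distances at least $r$. Define
$$W(\varepsilon)=\sup_{r:\ \omega(r)\ge\varepsilon}\big(N_r(\mathcal S(\varepsilon))-1\big)\frac{\sigma(r)^2}{\varepsilon^2},\qquad V_t(f)=\sup_{0<\varepsilon\le1}\varepsilon\min\{t,W(\varepsilon)\}.$$
Here $\sigma(r)^2/\varepsilon^2$ is the cost of one $\varepsilon$-accurate comparison at distance $r$, and $N_r-1$ counts the comparisons needed at that scale. Since $W(1)\ge1$, we have $V_t(f)\ge1$.

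When $\omega(r)=r$, we say that $f$ has *zooming dimension* $d_z\in[0,d]$ if $N_\varepsilon(\mathcal S(\varepsilon))\le C_z\varepsilon^{-d_z}$ for all $\varepsilon\in(0,1]$.

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $\gamma$. In lower bounds they may also depend on the transfer function and on $d_z$.

## 4 NestDuel and CalDuel: Nested Anchors and Noise Calibration

Dyadic cubes of depth $h$ are closed and have side $r_h=2^{-h}$. A cube is represented by its lowest corner. Write $\sigma_h,\omega_h,\theta_h$ for the values at $r_h$.

Fix an integer $H\ge4$ with $\omega_H\le1/T$. The default choice is $H=\lceil\gamma^{-1}\log_2T\rceil+4$. Put $L=\log(2T/\delta)$, where $\delta\le\frac12$.

The routine $\mathrm{Est}(x,y,\eta)$ plays $(x,y)$ for $\lceil L/\eta^2\rceil$ steps and returns the empirical gap $\widehat\Delta(x,y)$. If $x=y$, it returns $0$ without playing. All procedures are cut off at time $T$.

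### 4.1 Known Noise Scale

The basic sweep uses a table with
$$\sigma_h\le\hat\sigma_h\le A\sigma_h\qquad(0\le h\le m),\tag{1}$$
where $A\ge1$ is known. Set
$$\mu=2A\kappa,\qquad B=10H\mu^2,\qquad K=16H^2\mu^3,\qquad e_k=\theta_k\hat\sigma_k\in[\omega_k,A\omega_k].$$
If $r_{h+1}<\|x-a\|\le r_h$, define
$$\mathrm{Match}_k(x,a)=(\hat\sigma_h/\lambda)\,\mathrm{Est}(x,a,\lambda e_k/\hat\sigma_h).$$
Also put $\mathrm{Match}_k(x,x)=0$.

> **Algorithm 1: Sweep$(m,X)$**
>
> For $k=1,\dots,m$, create *filter* $k$ with slots $0,\dots,k-1$. Put $X$, labelled *keep*, in slot $0$ of every filter.
>
> Visit cubes depth-first, beginning with all cubes of depth $1$. On entering a cube of depth $k$ with corner $x$:
>
> 1. Empty slot $k$ of every filter that has one.
> 2. For $h=k-1,\dots,0$: if slot $h$ of filter $k$ holds an arm $a$, compute $Y=\mathrm{Match}_k(x,a)$. If $Y\le2e_k$, declare $x$ *blocked by $a$ at $h$* and leave the loop.
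> 3. If $x$ is never blocked, label it *keep* and write it into all slots of filter $k$.
> 4. If $x$ is blocked by $a$ at $h$, label it *drop* when $Y<-Be_k$ or $a$ is labelled *drop*. Otherwise label it *keep*. Write $x$ and its label into slots $h+1,\dots,k-1$ of filter $k$.
> 5. If the label is *drop*, eliminate the cube. Otherwise, if $k<m$, visit its children.
>
> Return the arm in slot $0$ of filter $m$.

Slot $h$ holds the current champion of the enclosing cube of depth $h$. A dropped arm can remain a local champion, so that it passes its verdict to its neighbors through cheap duels.

**NestDuel** uses $\hat\sigma=\sigma$ and $A=1$. It starts from $X^0=0$ and computes $X^m=\mathrm{Sweep}(m,X^{m-1})$ for $m=1,\dots,H$. It then plays $(X^H,X^H)$ until time $T$.

### 4.2 Unknown Noise Scale

Now the learner knows $\theta$, but neither $\sigma$ nor $\omega$. Put
$$\ell=\lceil\sqrt H\rceil,\qquad b=2^\ell,\qquad A=2^db(64\kappa)^{2\ell}.$$
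For nonnegative multiples $h$ of $\ell$, we learn an estimate $q_h$ of $\sigma_{h+\ell}/\sigma_h$. The learner is *$m$-ready* if it has $q_h$ for every such $h<m$. It then uses the table
$$\hat\sigma_k=(64\kappa)^\ell\prod_{0\le j<\lfloor k/\ell\rfloor}q_{j\ell}\qquad(k\le m).\tag{2}$$

**Ratio$(u,v,\eta)$.** Let $z_i=u+\frac ib(v-u)$ for $0\le i\le b$. Estimate the gap of every pair of these points to accuracy $\eta$. Put
$$P=\max_{|i-j|\ge b/2}|\widehat\Delta(z_i,z_j)|,$$
and *fail* if $P<32\kappa b\eta$.

A *step* is an ordered pair $(p,p')$ of adjacent points with weight $\widehat\Delta(p',p)>\eta$. A *staircase* is a sequence of at most $b$ steps $(p_i,p_i')$ with $\widehat\Delta(p_{i+1},p_i')\ge-\eta$ for all $i$. Let $Q$ be the largest total weight of a staircase, which can be found by dynamic programming. Return $P/Q$, rounded down to a power of two.

**Calibrate$(u,v,m)$.** Let $\tau_0=\|u-v\|$ and
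$$\eta=\frac{\lambda\theta_mr_m}{200\,\kappa b\,(2\kappa)^{\ell+1}\tau_0}.$$
Start with the segment $[u,v]$. For each multiple $h$ of $\ell$ with $0\le h\le m$ and $r_h\le2\tau_0$, in increasing order:

1. Cut the current segment into the fewest equal pieces of length at most $r_h$.
2. Estimate the gap between the endpoints of each piece to accuracy $\eta$. Retain the piece with the largest absolute estimate.
3. Run Ratio on this piece with accuracy $\eta$. If it succeeds, store the result as $q_h$.

**Scan$(m)$.** Run a depth-first knockout tournament on the corners of all cubes of depth $m$. In a cube of depth $h<m$, the champions of its children challenge the current holder in turn. Each challenge uses Est with accuracy $\lambda\theta_m2^{h-m}$, and the empirical winner stays. Call the final winner $x^+$. Repeat the tournament keeping losers, to obtain $x^-$.

> **Algorithm 2: CalDuel**
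>
> Set $X^0=0$. For $m=1,\dots,H$:
>
> 1. If $m$-ready, set $X^m=\mathrm{Sweep}(m,X^{m-1})$.
> 2. If a sweep was run and eliminated some cube, let $y$ be the point of the eliminated cubes nearest to $X^{m-1}$. Run Calibrate$(X^{m-1},y,m)$.
> 3. Otherwise, run Scan$(m)$ and set $X^m=x^+$. Choose $v^\pm\in\{(0,\dots,0),(1,\dots,1)\}$ with $\|x^\pm-v^\pm\|\ge\frac12$. Run Calibrate on each nondegenerate segment among $[x^+,v^+]$, $[v^+,v^-]$ and $[v^-,x^-]$.
>
> Then play $(X^H,X^H)$ until time $T$.

A call that would divide by zero is skipped. This does not happen on the event $\mathcal E$ below.

## 5 Regret Analysis for NestDuel and CalDuel

Let $\mathcal E$ be the event that every completed call $\mathrm{Est}(x,y,\eta)$ has error at most $\eta$. At most $T$ calls play a duel. By Hoeffding's inequality, each errs with conditional probability at most $2e^{-2L}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$. All lemmas about the algorithms hold on $\mathcal E$. Write $g_k=\min\{1,K\omega_k\}$. Full proofs are in Appendix A.

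The first lemma converts packing numbers into $W$.

**Lemma 5.1 (Packing).** Let $0<g\le1$, $J\ge1$ and $D=\operatorname{diam}\mathcal S(g)$. Then $D\ge\omega^{-1}(g)$. Moreover, whenever $\omega(r)\ge g/J$,
$$N_r(\mathcal S(g))\,\sigma(\min\{r,D\})^2\le2(3J^{1/\gamma})^dg^2W(g).$$

The next lemma describes one sweep.

**Lemma 5.2 (Safety, shrinkage and cost).** Assume (1). Let $X$ be a corner of depth at most $m$ with $\operatorname{gap}(X)\le4HA\omega_{m-1}$. In $\mathrm{Sweep}(m,X)$:

- (a) every point $y$ of an eliminated cube has $f(y)\le f(X)-\omega_m$;
- (b) $X$ and every visited cube of depth $k$ lie in $\mathcal S(g_k)$;
- (c) the returned arm has gap at most $4HA\omega_m$;
- (d) filter $k$ plays at most $LK^CW(g_k)$ duels.

*Proof sketch.* Following blockers leads from any arm to an occupant of slot $0$ in at most $H$ links. A dropped arm has one link with a large deficit, which the other links cannot cancel. A kept arm has no such link. For the cost, a champion can improve only $O(\mu K)$ times, so few arms reach the long and expensive comparisons.

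**Theorem 5.3 (Known noise scale).** For every $d\ge1$, with probability at least $1-\delta$, NestDuel satisfies
$$R(t)\le L\,(H\kappa)^C\,V_t(f)\qquad\text{for all }t\le T.$$
With the default $H$, this is $\tilde O(V_t(f))$, and the working memory is $O(d\log^3T)$ bits.

We turn to calibration. A successful call to Ratio is accurate whatever the shape of $f$ on the segment.

**Lemma 5.4 (Measuring the noise).** Suppose $r_h/2\le\|u-v\|\le r_h$. If Ratio$(u,v,\eta)$ succeeds, its output is within a factor $64\kappa$ of $\sigma_{h+\ell}/\sigma_h$. It succeeds whenever $|\Delta(u,v)|\ge33\kappa b\eta$.

*Proof sketch.* Let $M$ be the range of $f$ on the $b+1$ points. Then $P\asymp M/\sigma_h$. The steps of a staircase span nearly disjoint intervals of reward values, and some staircase covers a constant fraction of the range. Thus $Q\asymp M/\sigma_{h+\ell}$.

**Lemma 5.5 (Calibration).** Suppose $\tau_0=\|u-v\|\ge r_m$. Then Calibrate$(u,v,m)$ plays at most $LK^C(\tau_0/r_m)^2\theta_m^{-2}$ duels, all on $[u,v]$. Every stored $q_h$ is accurate within a factor $64\kappa$. If $|f(u)-f(v)|\ge\omega_m/3$, all its calls to Ratio succeed.

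*Proof sketch.* Each cut reduces the slope of the retained segment by a factor of at most $2\kappa$, and there are at most $\ell+1$ cuts.

These lemmas give the main theorem.

**Theorem 5.6 (Unknown noise scale).** Let $d\ge2$. With probability at least $1-\delta$, CalDuel satisfies
$$R(t)\le L\,(2\kappa)^{C\sqrt H}\,V_t(f)\qquad\text{for all }t\le T.$$
With the default $H$ and $\delta=1/T$, both the overhead and the working memory are $e^{O(\sqrt{\log T})}$.

*Proof sketch.* If a cube is eliminated, the nearest eliminated point gives a segment with reward difference at least $\omega_m$. The ball reaching that point is near-optimal and contains at least $(\tau_0/r_m)^d$ separated points, which pays for the calibration. If nothing is eliminated, the whole space is near-optimal, which pays for a scan. The scan either calibrates every scale so far, or $f$ is flat enough to pay for the next scan.

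**Corollary 5.7 (No prior knowledge).** Let $d\ge2$, and consider case 3 of Section 3, so that $\omega=\sigma$. An algorithm given only $T$ and $d$ achieves
$$\mathbb ER(T)\le T^{o(1)}V_T(f).$$
The $o(1)$ is uniform over all $f$ and $\sigma$ with the same $d,\gamma,\lambda,\Gamma$. For every $\beta\in(0,1]$, its regret under $\sigma(r)=r^\beta$ is at most $T^{1-\beta/d+o(1)}$.

*Proof.* Run CalDuel with $\theta\equiv1$, $\delta=1/T$ and $H=\lceil\log T\log\log T\rceil$. Use $1/\log T$ and $\log T$ in place of $\lambda$ and $\Gamma$. These choices are valid for large $T$, and the overhead in Theorem 5.6 is $\exp(O(\sqrt{\log T}\,(\log\log T)^{3/2}))$. The failure event contributes at most $2$ to the expected regret.

For $\sigma(r)=r^\beta$, we have $W(\varepsilon)\le\sup_{r\ge\varepsilon^{1/\beta}}2^dr^{2\beta-d}\varepsilon^{-2}=2^d\varepsilon^{-d/\beta}$. Hence $V_T(f)\le CT^{1-\beta/d}$. ∎

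## 6 Lower Bound

Fix any increasing bi-Lipschitz $\rho:[-1,1]\to[0,1]$ with $\rho(-z)=1-\rho(z)$. In this section, duels follow
$$P(x\succ y)=\rho\Big(\frac{f(x)-f(y)}{\sigma(\|x-y\|)}\Big),$$
and the learner may know $\rho$. Proofs are in Appendix B.

No lower bound can hold for a single $f$, since an algorithm could always play its maximizer. We show that regret of order $V_T(f)$ is unavoidable on small perturbations of $f$ whose own complexity is of no larger order.

**Theorem 6.1 (Instance-wise lower bound).** Fix $\sigma$, $\omega$, $T$, and any $f$ with modulus $\omega/8$. There are $t\le T$ and functions $f_1,\dots,f_N$ with modulus $\omega$ such that
$$\|f_i-f\|_\infty\le CV_T(f)/t\qquad\text{and}\qquad V_t(f_i)\le CV_T(f),$$
and every algorithm has $\max_i\mathbb E_{f_i}R(t)\ge cV_T(f)$. This holds even if the algorithm knows $f$, $\sigma$ and $\omega$.

*Proof sketch.* Add a bump of height $2\varepsilon$ and width $r$ at one of $N$ near-optimal locations. A duel at any distance carries $O(\varepsilon^2/\sigma(r)^2)$ information, about at most two of the locations.

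**Corollary 6.2 (Minimax zooming rate).** Let $\omega(r)=r$ and $\sigma(r)=r^\alpha$ with $0\le\alpha\le1$. Over rewards of zooming dimension $d_z$, with $C_z$ a sufficiently large constant, the minimax regret is
$$\tilde\Theta(T^{1-1/p}),\qquad p=\max\{2,\ d_z+2-2\alpha\}.$$

The case $\alpha=0$ is the rate of Sharma et al. (2026). For $\alpha=1$, comparisons remove two dimensions. Individual instances can be much easier. For $f(x)=-\|x-x^\star\|$ and $\alpha\ge\frac12$, we have $W(\varepsilon)=O(\varepsilon^{2\alpha-2})$, so NestDuel has polylogarithmic regret.

The next theorem shows that Theorem 5.6 needs $d\ge2$.

**Theorem 6.3 (No adaptation on the line).** Let $d=1$, $\theta\equiv1$ and $\gamma=1/8$. For all large $T$ and every algorithm that is not given $\sigma$, some instance $(f,\sigma)$ has
$$\mathbb ER(T)\ge cT^{1/8}V_T(f).$$

The adaptation in Corollary 5.7 comes from the information in the noise. Exact evaluations of $f$ cannot replace it, and therefore neither can ratings with independent noise.

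**Proposition 6.4 (Exact values do not suffice).** Suppose the learner observes $f(x_t)$ and $f(y_t)$ exactly, in place of the duel. For all large $T$ and every algorithm, there are $\beta\in\{\frac12,1\}$ and a reward with modulus $r^\beta$ such that
$$\mathbb ER(T)\ge cT^{1-\beta/d+1/(4d^2)}.$$

Finally, many reference arms are necessary. Say that an algorithm *uses $M$ anchors* if it adaptively designates at most $M$ arms and every duel involves an arm already designated. The algorithm of Sharma et al. uses $O(\log T)$ anchors.

**Proposition 6.5 (Few anchors do not suffice).** Let $\omega(r)=r$, and let $\sigma$ be any scale function. Every algorithm with polylogarithmically many anchors has regret $\tilde\Omega(T^{(d+1)/(d+2)})$ on some $1$-Lipschitz reward.

## 7 Discussion and Future Work

When comparison noise shrinks with distance, duels have two advantages over ratings. They reduce the effective dimension of the search, and for $d\ge2$ they reveal how finely it must be carried out.

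The results have limits. The adaptation is to the modulus implied by the noise, so CalDuel does not exploit additional smoothness of $f$ that it has not been told about. The noise must depend only on distance, up to constant factors. The exponents in our overheads grow with $d/\gamma$, and we have not evaluated the algorithms empirically. It remains open whether the overhead $e^{O(\sqrt{\log T})}$ can be made polylogarithmic, and what the exact price of adaptation is for $d=1$.

# Appendix

## A Missing Proofs for Regret Upper Bound

We use three elementary facts.

- **(F1)** For $r\le r'$, we have $N_r(S)\le(3r'/r)^dN_{r'}(S)$. Indeed, a maximal $r'$-separated set gives a cover of $S$ by cubes of side $2r'$. Each holds at most $(2r'/r+1)^d$ points that are $r$-separated.
- **(F2)** If $r\le r'$ and $\omega(r')\le J\omega(r)$, then $r'\le J^{1/\gamma}r$, by Assumption 3.2.
- **(F3)** A closed ball of radius $\tau\le1$ centered in $\mathcal X$ meets $\mathcal X$ in a set that contains a cube of side $\tau$.

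### A.1 Proof of Lemma 5.1

Put $S=\mathcal S(g)$. It contains every point of $\mathcal X$ within $\omega^{-1}(g)$ of $x^\star$, so $D\ge\omega^{-1}(g)$ by (F3).

Let $r'$ be the point of $[\omega^{-1}(g),D]$ nearest to $r$. Then $N_{r'}(S)\ge2$ and $\sigma(\min\{r,D\})\le\sigma(r')$. If $r\ge r'$, then $N_r(S)\le N_{r'}(S)$. Otherwise $\omega(r')=g$, and (F1) and (F2) give $N_r(S)\le(3J^{1/\gamma})^dN_{r'}(S)$. Finally,
$$N_{r'}(S)\sigma(r')^2\le2(N_{r'}(S)-1)\sigma(r')^2\le2g^2W(g).\qquad∎$$

Taking $g=g_k$ and $J=K$ gives $D\ge r_k$ and, for $h\le k$,
$$N_{r_h}(\mathcal S(g_k))\,\frac{\sigma(\min\{r_h,D\})^2}{\omega_k^2}\le K^CW(g_k).\tag{3}$$

### A.2 Proof of Lemma 5.2

Distinct arms in the sweep are at least $r_m$ apart, so only table entries covered by (1) are used. The entry used for a pair $(x,a)$ lies between $\sigma(\|x-a\|)$ and $2A\sigma(\|x-a\|)$. Thus $Y=\mathrm{Match}_k(x,a)$ is within $e_k$ of $\nu\,(f(x)-f(a))$ for some $\nu\in[1,\mu]$. Consequently,
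$$\begin{aligned}
Y>2e_k&\implies f(x)-f(a)>e_k/\mu,\\
Y\le2e_k&\implies f(x)-f(a)\le3e_k,\\
Y<-Be_k&\implies f(x)-f(a)<-(B-1)e_k/\mu,\\
Y\ge-Be_k&\implies f(x)-f(a)\ge-(B+1)e_k.
\end{aligned}\tag{4}$$

Fix filter $k$. Call an arm a *leader* if it occupies slot $0$ at some time. Leaders are labelled *keep*. By the first line of (4), their rewards increase, starting from $f(X)$. Also,
$$\operatorname{gap}(X)\le8HA\omega_m\le4H\mu\omega_k.$$

From an arm $x$, pass to its blocker, then to that arm's blocker, and so on until a leader is reached. An occupant of slot $h$ is either a leader or was blocked at a slot smaller than $h$. The chain therefore has at most $k\le H$ links. By the labelling rule, $x$ is dropped exactly when some link has $Y<-Be_k$.

(a) Suppose $x$ is dropped and $y$ lies in its cube. The second and third lines of (4) give
$$\operatorname{gap}(y)\ge\Big(\frac{B-1}{\mu}-3H\Big)e_k-\omega_k\ge(10H\mu-3H-2)\omega_k\ge(4H\mu+1)\omega_k,$$
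where we used $\mu\ge2$. The right side is at least $\operatorname{gap}(X)+\omega_m$.

(b) Suppose $x$ is kept and $y$ lies in its cube. The last line of (4) gives
$$\operatorname{gap}(y)\le4H\mu\omega_k+H(B+1)A\omega_k+\omega_k\le8H^2\mu^3\omega_k\le K\omega_{k+1}.$$
Every visited cube of depth $k+1\ge2$ has a kept parent, so it lies in $\mathcal S(g_{k+1})$. At depth $1$ the claim holds because $g_1=1$. The claim for $X$ was shown above.

(c) By (a), no cube containing $x^\star$ is eliminated. So filter $m$ processes a corner with gap at most $\omega_m$. The chain of this corner ends at a leader with gap at most $\omega_m+3He_m\le4HA\omega_m$. The last leader is at least as good.

(d) Put $S=\mathcal S(g_k)$ and $D=\operatorname{diam}S$. All arms of filter $k$ lie in $S$. Each replacement in a slot raises the reward by more than $\omega_k/\mu$. Between two emptyings, a slot is therefore written at most $U=1+\mu K$ times.

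An arm that plays a match at slot $h<k-1$ is written into slot $h+1$. At slot $k-1$, each visited cube of depth $k$ plays at most one match. Hence each visited cube of depth $h+1$ accounts for at most $U$ matches at slot $h$.

For $h\ge1$, the corners of the visited cubes of depth $h$ are $r_h$-separated points of $S$. At depth $0$ there is one cube. So there are at most $2^dUN_{r_h}(S)$ matches at slot $h$.

The two arms in such a match are within $\min\{r_h,D\}$ of each other. Since $\sigma(\min\{r_h,D\})\ge\sigma_k\ge\omega_k$, the match uses at most $2L\mu^2\sigma(\min\{r_h,D\})^2/\omega_k^2$ duels. Apply (3) and sum over $h<k$. ∎

### A.3 Proof of Theorem 5.3

We have $\operatorname{gap}(X^0)\le1=\omega_0$, so Lemma 5.2 applies to every round by induction. Charge each duel of filter $k$ to depth $k$. Such a duel has regret at most $2g_k$. Over all rounds, at most $HLK^CW(g_k)$ duels are charged to depth $k$. The final phase costs at most $8HA\omega_HT\le K$. Therefore
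$$R(t)\le K+\sum_{k=1}^H2g_k\min\{t,HLK^CW(g_k)\}\le LK^{C'}V_t(f).\tag{5}$$
With $A=1$, we have $K=128H^2\kappa^3$, which gives the regret bound.

The algorithm stores at most $H^2$ labelled corners of $dH$ bits each, one cube address, and a constant number of counters bounded by $T$. The input parameters are read-only. This gives the memory bound. ∎

### A.4 Proof of Lemma 5.4

The success claim follows from $P\ge|\Delta(u,v)|-\eta$. Now suppose that the call succeeds. Put
$$\tau=\|u-v\|,\qquad s=\sigma(\tau),\qquad s'=\sigma(\tau/b),\qquad M=\max_if(z_i)-\min_if(z_i).$$

*Long duels.* Let $P^*$ be the value of $P$ computed from the true gaps. The pairs involved are at least $\tau/2$ apart, so $P^*\le2\Gamma M/s$. Every index is at least $b/2$ away from $0$ or from $b$. Any two points are therefore joined by at most three such pairs, which gives $P^*\ge\lambda M/(3s)$. Since $|P-P^*|\le\eta\le P/2$, we obtain
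$$\frac{\lambda M}{6s}\le P\le\frac{4\Gamma M}{s},\qquad b\eta\le\frac{P}{32\kappa}\le\frac{\lambda M}{8s}.\tag{6}$$

*Upper bound on $Q$.* Each step has $f(p_i')>f(p_i)$. In a staircase, $\Delta(p_{i+1},p_i')\ge-2\eta$, so $f(p_i')-f(p_{i+1})\le2\eta s/\lambda$. Telescoping and (6) give
$$\sum_i\big(f(p_i')-f(p_i)\big)\le M+2b\eta s/\lambda\le5M/4.$$
Hence $Q\le5\Gamma M/(4s')+b\eta\le2\Gamma M/s'$.

*Lower bound on $Q$.* The $b$ closed intervals with endpoints $f(z_{i-1})$ and $f(z_i)$ cover an interval of length $M$. Order a minimal subcover by left endpoints. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families has total length at least $M/2$.

Orient the corresponding pairs upward and list them in increasing order of reward. Discard those with estimated gap at most $\eta$. What remains is a staircase, because $f(p_{i+1})\ge f(p_i')$. Estimation and discarding lose at most $2\eta$ per pair. Thus
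$$Q\ge\frac{\lambda M}{2s'}-2b\eta\ge\frac{\lambda M}{4s'}.$$

It follows that $P/Q$ is within a factor $16\kappa$ of $s'/s$. Since $s\in[\sigma_h/2,\sigma_h]$ and $s'\in[\sigma_{h+\ell}/2,\sigma_{h+\ell}]$, the ratio $s'/s$ is within a factor $2$ of $\sigma_{h+\ell}/\sigma_h$. Rounding loses one more factor of $2$. ∎

### A.5 Proof of Lemma 5.5

There are at most $\ell+1$ stages. At the start of stage $h$, the segment has length between $r_h/2$ and $br_h$. For the first stage, this holds because either $h=0$ or $r_{h-\ell}>2\tau_0$. For later stages, it follows from the previous cut. So there are at most $b$ pieces, each of length in $[r_h/2,r_h]$. Lemma 5.4 gives the accuracy claim.

There are $O(\ell b^2)$ calls to Est. The bound on the number of duels follows from the choice of $\eta$, since $K\ge A\ge b(2\kappa)^{\ell+1}$ and $1/\lambda\le\kappa$.

For success, define the *slope* of a segment as the absolute reward difference of its endpoints divided by its length. The initial slope is at least $\psi=\omega_m/(3\tau_0)$. Consider a piece of length $\tau\ge r_m/2$ and slope at least $\psi(2\kappa)^{-(\ell+1)}$. Since $\tau/\sigma(\tau)\ge r_m/(2\sigma_m)$, its endpoints satisfy
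$$|\Delta|\ge\frac{\lambda\theta_mr_m}{6\tau_0(2\kappa)^{\ell+1}}\ge33\kappa b\eta.\tag{7}$$

We show by induction that the slope after $j\le\ell+1$ cuts is at least $\psi(2\kappa)^{-j}$. At each cut, some piece is at least as steep as the segment being cut. By (7), its absolute gap is at least $4\eta$. The retained piece has absolute gap smaller by at most $2\eta$, and hence at least half as large. The pieces have equal length, so Assumption 3.1 shows that the slope falls by a factor of at most $2\kappa$.

Thus (7) holds for every retained piece, and Ratio succeeds by Lemma 5.4. ∎

### A.6 Proof of Theorem 5.6

Suppose the stored $q_h$ are accurate within a factor $64\kappa$. The product in (2) has at most $\ell$ factors, so it is within $(64\kappa)^\ell$ of $\sigma_{\ell\lfloor k/\ell\rfloor}$. This last quantity lies in $[\sigma_k,b\sigma_k]$. Hence (1) holds whenever the learner is $m$-ready.

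We prove by induction that, at the start of round $m$:

- (i) all stored $q_h$ are accurate;
- (ii) $\operatorname{gap}(X^{m-1})\le4HA\omega_{m-1}$;
- (iii) the learner is $m$-ready, or $\mathcal S(g_m)=\mathcal X$.

We also prove that the duels of round $m$ outside the sweep use arms in $\mathcal S(g_m)$, and that their number is at most
$$LK^CN_{r_m}(\mathcal S(g_m))\,\theta_m^{-2}.\tag{8}$$
Conditions (i)–(iii) hold for $m=1$, since $g_1=1$.

**Case 1: a sweep eliminates some cube.** By Lemma 5.2(a), $f(X^{m-1})-f(y)\ge\omega_m$. As $\omega$ is strictly increasing, $\tau_0=\|X^{m-1}-y\|\ge r_m$. By Lemma 5.5, every call to Ratio succeeds and is accurate. In particular, $q_m$ is stored if $\ell$ divides $m$. So the learner is $(m+1)$-ready. Condition (ii) follows from Lemma 5.2(c).

A point at distance less than $\tau_0$ from $X^{m-1}$ belongs to no eliminated cube. It therefore belongs to a visited cube of depth $m$, and hence to $\mathcal S(g_m)$. By continuity, the same holds at distance $\tau_0$. Thus the calibration segment lies in $\mathcal S(g_m)$. By (F3) and $d\ge2$,
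$$N_{r_m}(\mathcal S(g_m))\ge(\tau_0/r_m)^d\ge(\tau_0/r_m)^2.$$
Lemma 5.5 now gives (8).

**Case 2: a scan is run.** Here $\mathcal S(g_m)=\mathcal X$. This follows from (iii) if no sweep was run, and from Lemma 5.2(b) if the sweep eliminated nothing. Thus $N_{r_m}(\mathcal S(g_m))\ge2^{md}$.

The scan plays at most
$$CL(\lambda\theta_m)^{-2}\sum_{h<m}2^{hd}4^{m-h}$$
duels. The calibrations play at most $3LK^C4^m\theta_m^{-2}$. Since $d\ge2$, both counts satisfy (8).

A wrong decision at depth $h$ of the scan requires $|\Delta|\le\lambda\theta_m2^{h-m}$. It therefore loses reward at most $\sigma_h\theta_m2^{h-m}\le\sigma_m\theta_m=\omega_m$. Each level loses at most $(2^d-1)\omega_m$, and discretization loses at most $\omega_m$. So $f(x^+)$ and $f(x^-)$ are within $2^dH\omega_m$ of $\max f$ and $\min f$, respectively. This gives (ii). Each calibration segment has length at least $\frac12\ge r_m$, so Lemma 5.5 gives (i).

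For (iii), suppose first that $\max f-\min f\ge(2^{d+1}H+1)\omega_m$. Then $f(x^+)-f(x^-)\ge\omega_m$, so one of the three segments has reward difference at least $\omega_m/3$. Its length is at least $\frac12$, so its calibration supplies $q_h$ for every multiple $h\le m$ of $\ell$. The learner is then $(m+1)$-ready. In the remaining case, $\max f-\min f\le K\omega_{m+1}$, so $\mathcal S(g_{m+1})=\mathcal X$. This completes the induction.

By (3) with $h=k=m$, the count (8) is at most $LK^{C'}W(g_m)$. Charge these duels to depth $m$. Then (5) applies again, now with $K\le(2\kappa)^{C\sqrt H}$.

In addition to the sweep's memory, CalDuel stores $O(b^2)$ counters, $O(\ell)$ exponents, and $O(H)$ rational points of $O(dH)$ bits each. The nearest eliminated point is maintained during the sweep. This gives the memory bound. ∎

## B Proofs for Regret Lower Bound

In all the constructions, the argument of $\rho$ lies in $[-\frac58,\frac58]$, where $\rho$ is bounded away from $0$ and $1$. Changing this argument by $\zeta$ therefore gives a KL divergence of at most $C\zeta^2$ for one duel.

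Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_N$ be laws of the transcript, and let $u_i\in[0,1]$ be functions of it. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18\quad\implies\quad\frac1N\sum_i|\mathbb E_iu_i-\mathbb E_0u_i|\le\frac14.\tag{9}$$

**Lemma B.1.** Let $f$ have modulus $\omega/8$, and let $\omega(r)\ge8\varepsilon$. Let $x_1,\dots,x_N\in\mathcal S(\varepsilon)$ be $r$-separated, with $N\ge2$. Put
$$f_i=f+\varphi_i,\qquad\varphi_i(x)=2\varepsilon\,(1-2\|x-x_i\|/r)_+.$$
Each $f_i$ has modulus $\omega$. If $t-1\le cN\sigma(r)^2/\varepsilon^2$, every algorithm has $\max_i\mathbb E_{f_i}R(t)\ge t\varepsilon/2$.

*Proof.* At distance $s$, the function $\varphi_i$ changes by at most $4\varepsilon\min\{1,s/r\}$. This is at most $\omega(s)/2$, so $f_i$ has modulus $5\omega/8$. It is also at most $4\varepsilon\sigma(s)/\sigma(r)$. So the bump changes the argument of $\rho$ by at most $4\varepsilon/\sigma(r)$.

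The sets $B_i=\{\varphi_i>0\}$ are disjoint, and a duel touches at most two of them. The arms played up to time $t$ depend only on the first $t-1$ outcomes and the learner's randomness. Take $\mathbb P_0$ to be the law under $f$. By the chain rule, the average divergence is at most $C(t-1)\varepsilon^2/(N\sigma(r)^2)\le\frac18$.

Let $u_i$ be the fraction of the $2t$ played arms that lie in $B_i$. Since $\sum_iu_i\le1$, (9) gives an $i$ with $\mathbb E_iu_i\le\frac34$. Under $f_i$, every arm outside $B_i$ has gap at least $\varepsilon$. ∎

### B.1 Proof of Theorem 6.1

Choose $\varepsilon$ with $\varepsilon\min\{T,W(\varepsilon)\}\ge V_T(f)/2$. If $\varepsilon>\frac18$, replace it by $\frac18$. This loses at most a factor $8$, because $\mathcal S(\frac18)=\mathcal X$.

Choose $r$ attaining at least half of the supremum in $W(\varepsilon)$. Lemma 5.1 shows that $W(\varepsilon)>0$, so $N_r(\mathcal S(\varepsilon))\ge2$. If $\omega(r)<8\varepsilon$, increase $r$ to $\omega^{-1}(8\varepsilon)$. By (F1) and (F2), this reduces the packing number by at most a constant factor. The packing number stays at least $2$ by (F3), since $\mathcal S(\varepsilon)$ contains all points within $\omega^{-1}(8\varepsilon)$ of $x^\star$.

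So $N=N_r(\mathcal S(\varepsilon))$ satisfies $N\ge2$ and $N\sigma(r)^2/\varepsilon^2\ge cW(\varepsilon)$. Also $W(\varepsilon)\ge1$. Take $t=\min\{T,\lceil c'W(\varepsilon)\rceil\}$ with $c'$ small. Then $t\varepsilon\asymp V_T(f)$. Lemma B.1 gives the regret bound and the bound on $\|f_i-f\|_\infty$.

It remains to bound $V_t(f_i)$. Accuracy levels $g\le\varepsilon$ contribute at most $t\varepsilon$. For $g>\varepsilon$, put $g'=\min\{1,3g\}$. Then $\mathcal S_{f_i}(g)\subseteq\mathcal S_f(g')$. Scales above the diameter of this set contribute nothing to $W_{f_i}(g)$. Lemma 5.1 with $J=3$ therefore gives $W_{f_i}(g)\le CW_f(g')$. Hence $V_t(f_i)\le CV_T(f)$. ∎

### B.2 Proof of Corollary 6.2

For $r\ge\varepsilon$, we have $N_r(\mathcal S(\varepsilon))\le N_r(\mathcal S(r))\le C_zr^{-d_z}$. Thus $W(\varepsilon)\le C_z\varepsilon^{-p}$ and $V_T(f)=O(T^{1-1/p})$. Theorem 5.3 with $\delta=1/T$ gives the upper bound.

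For the lower bound, take a compact $F\subseteq\mathcal X$ that contains two opposite corners and has $N_r(F)\asymp r^{-d_z}$. Use two points if $d_z=0$, all of $\mathcal X$ if $d_z=d$, and a product of self-similar Cantor sets otherwise. Then $f=-\operatorname{dist}(\cdot,F)/8$ has zooming dimension $d_z$.

Apply Lemma B.1 with centers in $F$. The gaps of each $f_i$ are at least those of $f$, so $f_i$ stays in the class. Taking $r=8\varepsilon$ gives $N\sigma(r)^2/\varepsilon^2\asymp\varepsilon^{-(d_z+2-2\alpha)}$. Taking $r=1$ and $N=2$ gives $2\varepsilon^{-2}$. Use the larger of the two, with $\varepsilon=cT^{-1/p}$ and $t=T$. ∎

### B.3 Proof of Theorem 6.3

Put $a=T^{-1/4}$ and
$$\sigma^{(0)}(r)=r^{1/2},\qquad\sigma^{(1)}(r)=\max\{r^{1/2},\,a^{9/16}r^{1/8}\}.$$
Both are admissible with $\gamma=1/8$. They agree for $r\ge a^{3/2}$, and $\sigma^{(1)}(a^{7/2})=a$.

The null instance is $f_0(x)=-ax^2/16$ with noise $\sigma^{(0)}$. The alternatives have noise $\sigma^{(1)}$ and rewards
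$$f_i(x)=f_0(x)+\tfrac12\big(a-\sigma^{(1)}(|x-x_i|)\big)_+.$$
Choose $N\asymp a^{-7/2}$ centers so that the bumps have disjoint supports $B_i\subseteq[\frac12,1]$.

At distance $s$, the function $f_0$ changes by at most $as/8\le\frac18\min\{a,\sigma^{(0)}(s)\}$. So $f_i$ has modulus $\frac58\sigma^{(1)}$, is maximized at $x_i$, and satisfies
$$\operatorname{gap}_{f_i}(x)\ge\tfrac38\min\{a,\sigma^{(1)}(|x-x_i|)\}.\tag{10}$$

*Complexity of the null.* The set $\mathcal S(\varepsilon)$ is an interval of length at most $4\sqrt{\varepsilon/a}$. Hence $W(\varepsilon)\le4a^{-1/2}\varepsilon^{-3/2}$. Using $\min\{T,W\}\le T^{1/3}W^{2/3}$ gives $V_T(f_0)\le Ca^{-5/3}$.

*Complexity of the alternatives.* Define $r_\varepsilon$ by $\sigma^{(1)}(r_\varepsilon)=\varepsilon$. For $\varepsilon<3a/8$, (10) and (F2) give $\operatorname{diam}\mathcal S(\varepsilon)\le Cr_\varepsilon$, so $W(\varepsilon)\le C$.

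For $\varepsilon\ge3a/8$, use $N_r-1\le1/r$ and the fact that $\sigma^{(1)}(r)^2/r$ is nonincreasing. These give $\varepsilon W(\varepsilon)\le\varepsilon/r_\varepsilon$. This ratio is nonincreasing in $\varepsilon$, and it is at most $Ca^{-5/2}$ at $\varepsilon=3a/8$. Thus $V_T(f_i)\le Ca^{-5/2}$.

*Information.* Under the null, a duel $(x,y)$ has regret $\varrho=a(x^2+y^2)/16$. Passing to alternative $i$ changes the argument of $\rho$ in two ways.

- The change of noise scale matters only if $|x-y|<a^{3/2}$. Its effect is at most $a(x+y)|x-y|^{1/2}/16$, whose square is at most $a^{5/2}\varrho$.
- The bump contributes at most $\frac12$, and only if an arm lies in $B_i$. Each such arm has null regret at least $a/64$. The square of this contribution, averaged over $i$, is at most $64\varrho/(aN)\le Ca^{5/2}\varrho$.

The average divergence is therefore at most $Ca^{5/2}\,\mathbb E_0R(T)$.

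If it exceeds $\frac18$, then $\mathbb E_0R(T)\ge ca^{-5/2}\ge c'a^{-5/6}V_T(f_0)$. Otherwise, (9) gives an $i$ for which at least a quarter of the plays lie outside $B_i$ in expectation. By (10),
$$\mathbb E_iR(T)\ge caT=ca^{-3}\ge c'a^{-1/2}V_T(f_i).$$
Since $a^{-1/2}=T^{1/8}$, the theorem follows in both cases. ∎

### B.4 Proof of Proposition 6.4

Let $a=T^{-(2d-1)/(4d^2)}$, and write $x^{(1)}$ for the first coordinate of $x$. Put
$$f_0(x)=-ax^{(1)}/2,\qquad f_i(x)=f_0(x)+\tfrac12\big(4a-\|x-x_i\|^{1/2}\big)_+.$$
Choose $N\asymp a^{-2d}$ bumps with disjoint supports in $\{x^{(1)}\ge\frac12\}$. The function $f_0$ has modulus $r$, and each $f_i$ has modulus $r^{1/2}$. Under $f_0$, a visit to a support costs at least $a/4$. Under $f_i$, an arm outside the $i$-th support has gap at least $a$.

If $\mathbb E_0R(T)\ge aN/8$, the claim holds with $\beta=1$, since $a^{1-2d}=T^{1-1/d+1/(4d^2)}$.

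Otherwise, at most $N/2$ supports are visited in expectation under $f_0$. Some support $i$ is then missed with probability at least $\frac12$. The observations under $f_0$ and $f_i$ agree until that support is visited, so it is missed with the same probability under $f_i$. Hence
$$\mathbb E_iR(T)\ge aT=T^{1-1/(2d)+1/(4d^2)}.\qquad∎$$

### B.5 Proof of Proposition 6.5

Let the algorithm use $M$ anchors. Put
$$s=\tfrac15(2M)^{-1/d},\qquad\varepsilon=c\,(s^2/T)^{1/(d+2)},\qquad r=8\varepsilon.$$
For large $T$ we have $r\le s$. Take $f=0$ and the bumps of Lemma B.1, centered on the grid of spacing $r$. Then $N\ge r^{-d}$.

Let $G_i$ be the event that no anchor lies within $2s$ of $x_i$. Each anchor is that close to at most $(5s/r)^d\le N/(2M)$ centers. So at least half of the events $G_i$ occur in every run.

For alternative $i$, stop the transcript as soon as an anchor violating $G_i$ is designated. Before that time, a duel touching $B_i$ has its arms at least $s$ apart. The bump then changes the argument of $\rho$ by at most $2\varepsilon/\sigma(s)\le2\varepsilon/s$. The average divergence of the stopped transcripts is at most $CT\varepsilon^2/(s^2N)\le\frac18$.

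The event $G_i$ is determined by the $i$-th stopped transcript. The argument for (9) therefore gives an $i$ with $\mathbb P_i(G_i)\ge\frac14$. On $G_i$, every duel includes an anchor with gap $2\varepsilon$. Thus
$$\mathbb E_iR(T)\ge\varepsilon T/2=\tilde\Omega\big(T^{(d+1)/(d+2)}\big).\qquad∎$$
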